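# Perpetual Experimentation in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

Bayesian players repeatedly play a finite extensive-form game without moves by Nature. Each observes the path of play, takes his rivals' behavior to be stationary, has independent Dirichlet priors, and maximizes discounted payoffs. We characterize the trees in which Fudenberg and Kreps's bound on the value of experimentation holds for all payoffs and histories. We then show that such players can keep one another experimenting forever. Given any pure profile of a finite strategic-form game, even one made of strictly dominated actions, side moves can be added so that sufficiently patient players use that profile at all but finitely many dates. Yet every self-confirming equilibrium of the enlarged game induces an approximate Nash equilibrium of the original. With auxiliary players, this holds for almost all priors in the class. For two-player games, it holds without auxiliary players on a nonempty open set of priors. *Journal of Economic Literature* Classification Numbers: C72, D83.

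## 1. INTRODUCTION

A player who is unsure how his rivals behave may give up some current payoff to find out. Learning arguments for equilibrium rely on such experiments dying out, so that in the end each player best responds to what he has seen. This paper asks whether players who experiment optimally can keep one another experimenting forever, and what they can be led to play if they do.

The question comes from Section 4 of Fudenberg and Kreps (1995). To motivate their limits on experimentation, they posit a bound, their (4.2): a strategy's advantage in future payoffs vanishes with the number of times it has been tried, uniformly over histories. They also give an example in which the bound fails. Two rivals follow a correlated pattern that avoids some information set, while the player, who takes them to be independent, keeps expecting to reach it. The pattern is supplied from outside the model. Fudenberg and Kreps suggest either giving up independence across rivals or treating such histories as unlikely. They do not determine which trees are affected, or whether optimizing players would produce such histories.

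We answer both questions for players with independent Dirichlet priors, in games without moves by Nature. The bound holds for all payoffs exactly when the tree contains no information set of a kind we call a *lure*. Moreover, the troublesome histories can arise with probability one when every player optimizes, even if there are only two players. They can sustain any pure profile of any finite game to which suitable side moves have been added.[1]

This reverses the usual role of patience. In steady states of large populations, patient and long-lived Bayesian players approach Nash equilibrium (Fudenberg and Levine, 1993). Fudenberg and He (2026) prove this at all relative rates of patience and lifetime, for a class of priors that contains ours. When the same learners meet one another repeatedly, patience can instead make them use strictly dominated strategies forever, which myopic players never do.[2]

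Section 2 gives the model, and Section 3 the characterization of trees. Section 4 describes the side moves, and Section 5 contains the results on perpetual experimentation. Section 6 returns to the remedies that Fudenberg and Kreps suggest.

[1] Two ingredients are borrowed. The histories come from the fictitious-play cycle of Shapley (1964), whose stability is studied by Gaunersdorfer and Hofbauer (1995), and from correlated cycles of the sort noted by Fudenberg and Kreps (1993). Lemmas 5.1 and 5.3 are quantitative versions of these known phenomena. That a dominated strategy can serve as a cheap experiment is a theme of Clark, Fudenberg, and He (2022), who study steady states.

[2] Under the player's own prior, the expected total cost of optimal experimentation is finite (Rosenberg, Solan, and Vieille, 2010). Our players' models are wrong, because their rivals are not stationary, so neither that result nor the theorem of Kalai and Lehrer (1993) applies. For single agents with misspecified models, Fudenberg, Romanyuk, and Strack (2017) show that patience can prevent convergence, and Esponda and Pouzo (2021) observe that an agent may still expect to learn in a steady state. Here the priors have full support on stationary behavior, and the misspecification is created by the other players' optimal learning.

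## 2. PRELIMINARIES

### 2.1. Beliefs and Behavior

The stage game is finite, has perfect recall, and has no moves by Nature. Each information set $h$ has a set $A(h)$ of at least two actions. The game is played at dates $t=1,2,\ldots$, and everyone observes the terminal node after each round.

Fix a player $i$. We write $s\in S$ for his pure strategies and $r$ for pure profiles of his rivals, so that $(s,r)$ determines a path. He believes that $r$ is drawn independently at each date from a fixed behavior profile $\theta$. Under his prior, the distributions $\theta(h)$ at his rivals' information sets are independent and Dirichlet, with parameters $\alpha_a>0$. *All priors in this paper are of this form.*

Let $\kappa(a)$, $\kappa(h)$, and $\kappa(s)$ count the past dates at which action $a$ was taken, $h$ was reached, and $i$ chose $s$. His posterior is described by the *weights* $n_a=\alpha_a+\kappa(a)$. Put $n_h=\sum_{a\in A(h)}n_a$. He expects his rivals to follow the behavior profile $\pi_n(a)=n_a/n_h$ in the current round. We write $n_t$ for the weights at date $t$, and $E_n$ for expectation under the beliefs $n$.

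Let $u(s,\theta)$ be his expected stage payoff, let $u(s,n)=E_nu(s,\theta)$, and let $\delta\in[0,1)$ be his discount factor. Let $e(s,r)$ be the indicator vector of the rivals' actions on the path $(s,r)$. His value function is the bounded solution of

$$U(n)=\max_s Q(s,n),\qquad Q(s,n)=u(s,n)+f(s,n),\qquad f(s,n)=\delta E_nU(n+e(s,r)).$$

A behavior rule is *optimal* if it always selects a maximizer of $Q(\cdot,n_t)$, with ties broken in any way. Choices $s_t$ along a history are *nearly optimal* if $U(n_t)-Q(s_t,n_t)=O(1/t)$. (Fudenberg and Kreps allow any vanishing slack.) The *cost of experimentation* at date $t$ is the ex ante sacrifice

$$c_t=\max_s u(s,n_t)-u(s_t,n_t).$$

### 2.2. Properties of the Value Function

Let $R$ be the difference between $i$'s largest and smallest payoffs, and put $\Lambda=R/(1-\delta)^2$. Let $e_a$ be the unit vector for action $a$.

**LEMMA 2.1.** (a) *At every rival information set $h$, $U(n)\le\sum_{a\in A(h)}\pi_n(a)U(n+e_a)$.*

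(b) *Suppose that two forecasts of $r$ for the $k$th date differ by at most $d_k$ in total variation after every history. Then the values they assign to any policy differ by at most $R(1-\delta)^{-1}\sum_k\delta^{k-1}d_k$.*

(c) *For $a\in A(h)$, $|U(n+e_a)-U(n)|\le\Lambda/n_h$.*

*Proof.* The belief $n$ is the mixture of the beliefs $n+e_a$ with probabilities $\pi_n(a)$, and $U$ is a supremum of linear functions of the belief. This gives (a). For (b), couple the two processes so that they separate by date $k$ with probability at most $d_1+\cdots+d_k$, and sum over dates. For (c), apply (b) with $d_k=1/n_h$. ■

The next lemma says that a patient player with something valuable to learn will not use a strategy that teaches him almost nothing. It rests on a standard comparison; see Aghion et al. (1991) and Fudenberg and Levine (1993). Let $H(s)$ consist of the rival information sets that can be reached under $s$ and on whose weights $U$ depends.

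**LEMMA 2.2.** *There is a function $\rho(\delta)$, depending only on the game and tending to zero as $\delta\to1$, such that for all $s$ and $n$,*

$$U(n)-Q(s,n)\ \ge\ E_n\max_{s'}u(s',\theta)-u(s,n)-\rho(\delta)-\Lambda\sum_{h\in H(s)}\frac1{n_h}.$$

*Proof.* The player can try each strategy $m$ times and then use the one with the best sample mean forever. Given $\theta$, each sample mean has expected absolute error at most $R/\sqrt m$. Hence $(1-\delta)U(n)\ge E_n\max_{s'}u(s',\theta)-\rho(\delta)$, where

$$\rho(\delta)=\inf_m\left\{R(1-\delta^{m|S|})+2|S|R/\sqrt m\right\}.$$

By Lemma 2.1(c), $f(s,n)\le\delta U(n)+\Lambda\sum_{h\in H(s)}1/n_h$. Combine the two inequalities. ■

## 3. LURES AND THE VALUE OF EXPERIMENTS

The bound of Fudenberg and Kreps requires a sequence $\phi_k\to0$ such that, after every history,

$$f(s,n)-f(s',n)\le\phi_{\kappa(s)}\qquad\text{for all }s,s'.\tag{3.1}$$

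**DEFINITION.** A rival's information set $h$ is a *lure* for player $i$ if there are $s,s',r,r'$ such that

(a) the path $(s,r)$ reaches $h$, while $(s',r)$ and $(s,r')$ avoid it; and

(b) each action taken by a rival along $(s,r)$ before $h$ is also taken on some path that avoids $h$.

In words, the player's choice matters for reaching $h$, and his rivals can keep him from reaching it. They can also show him each of their steps toward $h$ without ever taking him there.

There are no lures in a simultaneous-move game. Nor are there any in a bandit problem, where $i$ chooses which one of several rivals moves. The example of Fudenberg and Kreps contains a lure, but a single rival is enough.

**EXAMPLE 3.1.** The player chooses In or Out while his rival simultaneously chooses Left or Right. The rival moves again only after (In, Right). That second information set is a lure, since Right is also taken on the path (Out, Right).

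**PROPOSITION 3.1.** *Suppose there is no lure for $i$. For all payoffs, priors, and $\delta<1$, there is a constant $C$ such that (3.1) holds with $\phi_k=C/(1+k)$. Consequently, whatever his rivals do, nearly optimal choices satisfy $\sum_{t\le T}c_t=O(\log T)$.*

**PROPOSITION 3.2.** *Suppose there is a lure for $i$. For every prior and every $\delta\in(0,1)$, there are payoffs and a periodic history along which (3.1) fails, $i$'s choices are nearly optimal, and $\liminf_T T^{-1}\sum_{t\le T}c_t>0$.*

### 3.1. Proof of Proposition 3.1

Let $C_0=\max\{1,\max_a\alpha_a\}/\min\{1,\min_a\alpha_a\}$. Fix a history and $s,s',r$. List the rivals' actions along $(s,r)$ in order as $a_1,a_2,\ldots$, taken at $h_1,h_2,\ldots$. Let $p_j=\prod_{l<j}\pi_n(a_l)$, the assessed probability under $s$ of the node at which $a_j$ is taken. Call $j$, and that node, *extra* if $(s',r)$ avoids $h_j$. We claim that

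$$p_j\le C_0^{\,j}\,\frac{n_{h_j}}{1+\kappa(s)}\qquad\text{for every extra }j.\tag{3.2}$$

Argue by induction on $j$. Since $h_j$ is not a lure, there are two cases.

In the first, $s$ reaches $h_j$ against every rival profile. Then $\kappa(h_j)\ge\kappa(s)$, and the right side of (3.2) is at least one.

In the second, there is $l<j$ such that every path using $a_l$ reaches $h_j$. Then $\kappa(a_l)\le\kappa(h_j)$, so $n_{a_l}\le C_0n_{h_j}$. Moreover $l$ is extra, for otherwise $(s',r)$ would use $a_l$ and so reach $h_j$. By the induction hypothesis,

$$p_j\le p_l\frac{n_{a_l}}{n_{h_l}}\le C_0^{\,l}\frac{n_{a_l}}{1+\kappa(s)}\le C_0^{\,j}\frac{n_{h_j}}{1+\kappa(s)}.$$

This proves (3.2).

Now draw $r$ from $\pi_n$. Let $\bar e(r)$ indicate the rivals' actions that lie on at least one of the paths $(s,r)$ and $(s',r)$. Reveal the first path, and then reveal the second one move at a time. Each newly seen action is a fresh draw from $\pi_n$, so Lemma 2.1(a) gives $f(s,n)\le\delta E_nU(n+\bar e(r))$. By Lemma 2.1(c),

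$$f(s,n)-f(s',n)\le\Lambda\,E_n\sum_{j\text{ extra}}\frac1{n_{h_j}}.$$

Let $X$ be the set of action nodes. By (3.2), each node that is extra for some $r$ contributes at most $C_0^{|X|}/(1+\kappa(s))$ to this expectation. Thus we may take $C=\Lambda|X|C_0^{|X|}$.

Finally, near optimality gives $c_t\le C/(1+\kappa(s_t))+O(1/t)$. Summing separately over the uses of each strategy gives the logarithmic bound. ■

### 3.2. Proof of Proposition 3.2

Let $h,s,s',r,r'$ be as in the definition. Form a list of pure profiles containing one that generates each path avoiding $h$, together with $(s,r')$ and $N$ copies of $(s',r)$. The history repeats this list forever, so it never reaches $h$.

Let $F$ be the set of rival information sets on paths that avoid $h$. Let $\pi^*$ give the limiting action frequencies on $F$. For any strategy $\tilde s$, the probability $p(\tilde s)$ of reaching $h$ is determined by $\pi^*$, since it is one minus the probability of the paths that avoid $h$.

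As $N\to\infty$, $p(s')\to0$. But $p(s)$ stays bounded away from zero. Indeed, each rival action before $h$ on $(s,r)$ occurs in the list, by (b). Its frequency tends to one if its information set lies on $(s',r)$, and is independent of $N$ otherwise. Fix $N$ with $p(s)>p(s')$. Let $\underline p$ and $\bar p$ be the smallest and largest values of $p$.

Choose $a_0\in A(h)$, with prior mean probability $\mu\in(0,1)$. Give the player 0 on paths avoiding $h$, $1-\lambda$ on paths using $a_0$, and $-\lambda$ on the other paths through $h$.

Consider the *limit problem*, in which he knows that play on $F$ follows $\pi^*$ and retains his prior elsewhere. Its value $J$ depends only on the weights at $h$. Let $J'$ be the value after one observation there. The value of starting with $\tilde s$ is

$$\delta J+p(\tilde s)\beta(\lambda),\qquad\text{where }\beta(\lambda)=\mu-\lambda+\delta(EJ'-J).$$

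The function $\beta$ is continuous. At $\lambda=1$ it is always optimal to choose $\underline p$, so $EJ'=J$ and $\beta(1)=\mu-1<0$.

At $\lambda=\mu$, always choosing $\underline p$ earns zero. The player earns strictly more by choosing $\bar p$ at the first date, again at the second if he saw $a_0$, and $\underline p$ at all other times. Hence $(1-\delta)J=\max_{\tilde s}p(\tilde s)\beta(\mu)>0$, and so $\beta(\mu)>0$. Fix $\lambda\in(\mu,1)$ with $\beta(\lambda)=0$. Every strategy is then an optimal first choice in the limit problem.

Along the periodic history, the weights outside $F$ never change. The total weight at each set in $F$ grows linearly, and there $\pi_{n_t}=\pi^*+O(1/t)$. Forecasts $k$ dates ahead therefore differ from those of the limit problem by $O(k/t)$, after any intervening observations. By Lemma 2.1(b), $U(n_t)-Q(\tilde s,n_t)=O(1/t)$ for every $\tilde s$. Thus the choices are nearly optimal, and

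$$\lim_t\,[f(s,n_t)-f(s',n_t)]=\lim_t\,[u(s',n_t)-u(s,n_t)]=(\lambda-\mu)(p(s)-p(s'))>0.$$

Since $s$ is chosen in every pass through the list, the remaining claims follow. ■

## 4. TWO ENLARGEMENTS OF A GAME

The rivals in Proposition 3.2 follow a script. We now construct games in which optimal play does the script's work.

Let $G$ be a finite strategic-form game, with payoffs $g^i$ normalized to lie in $[0,1]$. Fix any pure profile $b_*$ of $G$ and any $\varepsilon\in(0,1]$. In both enlargements, player $i$ may bet on the answer to a question. The bet adds $\varepsilon$ to his payoff if the answer is Yes and subtracts $M$ if it is No. Playing $b_*^i$ gives him a chance to hear an answer without betting. Each player's first-stage choice, with all its components, is a single move.

**The game $\Gamma_1$.** Add two players, Row and Column, and one respondent for each player of $G$. The first-stage moves are simultaneous.

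- Each player $i$ of $G$ chooses an action $b^i$ of $G$. He also bets on question 0, bets on question 1, or does not bet.
- Row and Column each choose an element of $\mathbb Z_3$. Each gets 1 if his choice is the other's plus one, and 0 otherwise. The *question of the day* is 0 if their choices match, and 1 if they do not.

If $i$ bet, his respondent is asked the question he bet on. If he did not bet and played $b_*^i$, his respondent is asked the question of the day. Otherwise no question is put to his respondent. A respondent knows only the question asked, and so has two information sets. She gets $-1$ for answering Yes and 0 otherwise. Player $i$ gets $g^i(b)$ plus the proceeds of any bet. Here $M=2\cdot10^5$.

**The game $\Gamma_2$.** Suppose $G$ has two players, and add none. Each simultaneously chooses an action $b^i$, a *side move* $k^i\in\mathbb Z_3$, and whether to bet.

If the side moves differ, the game ends and bets are void. If they match, each player $i$ who bet or played $b_*^i$ receives a Yes or No from his rival. A player who answers knows only his own first-stage choice and that he has been asked.

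Player $i$ gets $g^i(b)$, plus $K$ if his side move is his rival's plus one, plus the proceeds of any bet. His own answer does not affect his payoff. The constants, which we have not tried to optimize, are

$$\eta=10^{-5},\qquad K=4/\eta,\qquad \gamma=4^{-6}/2000,\qquad M=3+6/\gamma.$$

Neither enlargement does much to the equilibria of $G$. Recall that in a *self-confirming equilibrium*, each player best responds to beliefs that are correct at all information sets reached with positive probability.

**PROPOSITION 4.1.** *In every self-confirming equilibrium of $\Gamma_1$ or $\Gamma_2$, each action of $G$ used with positive probability is within $\varepsilon$ of a best response in $G$ to the others' play.*

*Proof.* First-stage information sets are always reached, so beliefs about them are correct. A player can switch to a best response in $G$, keep any side move, and drop any bet. Dropping the bet loses at most $\varepsilon$. ■

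## 5. BASIC RESULTS

Call the priors in $\Gamma_1$ *generic* if no two of Row's prior weights on Column's moves differ by an integer, and likewise for Column's weights on Row's moves. This excludes a closed set of measure zero and restricts no other weights.

**PROPOSITION 5.1.** *Fix any generic priors in $\Gamma_1$. There is $\delta_0<1$ such that, if the players of $G$ have discount factors in $(\delta_0,1)$ and all players use optimal rules, then at all but finitely many dates $b_*$ is played and nobody bets. For a nonempty open set of generic priors, the empirical distribution of terminal nodes also converges.*

**PROPOSITION 5.2.** *In $\Gamma_2$ there are a nonempty open set of priors and $\delta_0<1$ with the following property. If the priors lie in this set, both discount factors lie in $(\delta_0,1)$, and both players use optimal rules, then nobody ever bets, no question is ever asked, and $b_*$ is played at all but finitely many dates. For each such pair of discount factors, the same holds for all terminal payoffs sufficiently close to those of $\Gamma_2$.*

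### 5.1. Discussion

Let $G$ be a prisoner's dilemma, let $b_*$ be mutual cooperation, and take $\varepsilon$ smaller than the least gain from defecting. Every self-confirming equilibrium of $\Gamma_2$ has both players defect. Yet the patient learners of Proposition 5.2 eventually cooperate at every date, using strategies that are strictly dominated in $\Gamma_2$. Neither thinks that his play affects his rival's future behavior.

Each believes that the bet may be slightly favorable, which a patient player would like to know. Betting is an expensive way to find out. Cooperating looks cheaper, because he expects the side moves to match soon. They never do, but his model does not treat this as a reason to stop waiting.

In both propositions the priors are fixed before the discount factors tend to one. The date from which $b_*$ is played may depend on the discount factors.

### 5.2. Proof of Proposition 5.1

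A respondent's answer does not affect what she observes about others, so she always answers No. Row's payoff depends only on his own move and Column's, and he always observes Column's. His continuation value is therefore independent of his choice, and he plays myopically. The same holds for Column. Thus these two follow ordinary fictitious play, whatever the discount factors.

**LEMMA 5.1.** *For generic priors, the moves of Row and Column are determined by their priors. One of the two questions is the question of the day only finitely often. Each move of Row and of Column has lower limiting frequency at least $1/192$. For a nonempty open set of generic priors, they always match and each move has limiting frequency $1/3$.*

*Proof.* Let $x$ be Column's weights on Row's moves, and $y$ Row's weights on Column's. By genericity these vectors always have unique largest coordinates, the *leaders* $\xi$ and $\psi$. Row plays $\psi+1$ and Column plays $\xi+1$. Call a maximal run of dates with the same pair of leaders a *spell*.

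If $\xi=\psi+1$, Row plays $\xi$, which stays in the lead. Column plays $\psi-1$ until it takes the lead. Since $\psi-1=\xi+1$, the position is then the same with the roles exchanged. So once the leaders differ, they cycle through all six unequal pairs, and the moves never match again. If the leaders never differ, the moves always match and the common leader advances by one in each spell. In either case, each move on each side eventually leads at least once in any six consecutive spells.

In every spell, on at least one side, the leader's weight is fixed while another weight rises by one per date. So a spell beginning at $t$ is followed by one beginning no later than $2t+O(1)$. At a large date $t$, each move has therefore led at some date after $t/64-O(1)$. It then had at least a third of its side's total weight. This gives the bound $1/192$.

If both prior vectors are close to $(1,4/3,5/3)$, adding the same integer vector to each gives the same leader. By induction the moves always match. Each change of leader raises the largest weight by less than one, and each move leads in every third spell. So the differences between weights stay bounded. ■

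Fix a player $i$ of $G$. His value does not depend on the weights for other players' respondents, whose answers are independent of everything relevant to him. We disregard those answers.

*Step 1: The number of his bets is bounded independently of the discount factors.* Subtract 2 from his payoffs. All are now nonpositive, and those without a bet are at least $-2$. Suppose $s$ bets on question $q$ and he assesses probability at least $1/2$ that its answer is No. Then $u(s,n)\le-M/2=-10^5$.

He could instead play $b_*^i$ without betting until $q$ is the question of the day, which takes $\tau\ge1$ rounds. He then continues optimally as though he had played $s$ once, seen the first-stage moves of the first of these rounds, and heard the answer just obtained. Given $\theta$, that answer is independent of those moves. So this continuation has the same distribution as the optimal continuation after $s$. It may begin later, which can only help, since payoffs are nonpositive. Thus

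$$U(n)\ge-2E_n\tau+f(s,n).$$

Choose a move $k$ of Row and a move $l$ of Column that produce question $q$. Using $i$'s weights and the formula for the inverse moment of a Dirichlet coordinate,

$$E_n\tau\le E_n\frac1{\theta_k\theta_l}=\frac{n_{\rm Row}-1}{n_k-1}\cdot\frac{n_{\rm Column}-1}{n_l-1}\le200^2$$

from some date $t_0$ on. By Lemma 5.1, $t_0$ depends only on the priors. Since $2\cdot200^2<10^5$, $s$ is not optimal after $t_0$.

After $t_0$, then, he bets on $q$ only while No has less weight than Yes. Each bet adds one to the weight of No, and Yes never occurs. This gives the bound.

*Step 2: He eventually plays $b_*^i$.* Let $q_*$ be the question that is the question of the day only finitely often. By Lemma 5.1 and Step 1, his weights on its answer stay in a finite set that depends only on the priors. Each of the corresponding posteriors has full support. Hence there is $v>0$, independent of the discount factors, such that for this question at every date

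$$E_n\max\{0,\ \varepsilon\theta_{\rm Yes}-M\theta_{\rm No}\}\ge v.$$

Let $s$ involve no bet and an action other than $b_*^i$. If he knew $\theta$, he could add a bet on $q_*$ to $s$ exactly when it is favorable. So $E_n\max_{s'}u(s',\theta)-u(s,n)\ge v$.

Choose $\delta_0$ so that $\rho(\delta)<v/2$ for $\delta>\delta_0$, for every player of $G$. The set $H(s)$ contains only first-stage information sets, whose total weights tend to infinity. By Lemma 2.2, $s$ is not optimal at large dates. Together with Step 1, this leaves only $b_*^i$ without a bet. The last assertion of the proposition follows from the last assertion of Lemma 5.1. ■

### 5.3. Proof of Proposition 5.2

The new difficulty is that a player's side move determines which answers he can hear. His rival remembers her own first-stage choice, so she answers at a different information set after each such choice. A very patient player might leave the cycle to explore these sets. We must exclude this uniformly in $\delta$.

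Fix a player. Let $\Omega$ be the set of his rival's first-stage choices, and $\ell(\omega)$ the side move in $\omega\in\Omega$. Let $N=\sum_\omega n_\omega$, and let $P_l$ be his assessed probability that her side move is $l$. The next two lemmas are proved in the Appendix.

**LEMMA 5.2.** *There is $N_0$, independent of $\delta$, with the following property. Suppose $N\ge N_0$, $n_\omega\ge1$ for all $\omega\in\Omega$, and $P_{k-1}\le\max_lP_l-4/K$. Then $Q(s,n)\le U(n)-1/2$ for every $s$ with side move $k$.*

Let $x$ give player 2's total weights on player 1's three side moves, and $y$ give player 1's total weights on player 2's. Let $W$ be the sum of all six coordinates.

**LEMMA 5.3.** *Suppose that at each date player 1 chooses a side move $k$ with $y_{k-1}\ge\max y-\eta W$, and player 2 chooses a side move $l$ with $x_{l-1}\ge\max x-\eta W$. Suppose that initially $\eta W\ge1$, all six coordinates are at least $W/2000$, and*

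$$x_1>\max\{x_0,x_2\}+\eta W,\quad x_1-x_0\ge\frac W{2000},\quad y_0-y_1\ge\frac W{500},\quad y_0-y_2\ge\frac W{100}.\tag{5.1}$$

*Then the side moves never match, and all six coordinates are always at least $\gamma W$.*

Take the open set of priors in which all weights on answers lie in $(1,2)$, all first-stage weights exceed one, and $x$ and $y$ are close to $L(1,2,1)$ and $L(2,1,1)$, for a large fixed $L$. Since $4/K=\eta$, Lemma 5.2 shows that optimal side moves satisfy the hypothesis of Lemma 5.3 at every date. So the side moves never match, no question is asked, and the weights on answers never change. Also $P_l\ge\gamma$ for all $l$ at all dates.

*Nobody bets.* Compare a strategy that bets and has side move $k$ with the strategy $(b_*^i,k,\text{no bet})$. They reveal the same rival actions, so they have the same continuation value. Each answer is No with assessed probability at least $1/3$, so the bet has expected proceeds at most $\gamma(\varepsilon-M/3)\le-2$. Switching to $b_*^i$ loses at most 1 in $G$. Betting is therefore worse by at least 1.

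*Eventually $b_*$ is played.* Consider the event that $\varepsilon\theta_{\rm Yes}-M\theta_{\rm No}\ge\varepsilon/2$ at all the rival's answering sets. By compactness, its probability has a lower bound $\nu>0$ over answer weights in $[1,2]$.

Let $s$ involve no bet and an action other than $b_*^i$. Adding a bet to $s$ on this event gains at least $v=\nu\gamma\varepsilon/2$ in expectation. The only rival information set that $s$ can reach is the first-stage one. Choose $\delta_0$ so that $\rho(\delta)<v/2$ for $\delta>\delta_0$, for both players. Lemma 2.2 then gives $U(n_t)-Q(s,n_t)\ge v/4$ at all large dates.

*Nearby payoffs.* We have excluded strategies by margins of $1/2$, $1$, and $v/4$, using only conditions on the weights. Changing each terminal payoff by at most $\zeta$ changes every $Q(s,n)$ by at most $\zeta/(1-\delta)$. For small $\zeta$ the same strategies are excluded under the same conditions, and the argument is unchanged. ■

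## 6. CONCLUDING REMARKS

### 6.1. Independence across Rivals

Fudenberg and Kreps attribute the failure of their bound to a player's certainty that different rivals act independently. Allowing for correlation among rivals is not a sufficient remedy. In Example 3.1 and in $\Gamma_2$ there is only one rival, and by Kuhn's theorem each of her mixed strategies is equivalent to a behavior strategy in the support of the prior. The correlation that the player overlooks is between her move and his own. This points toward the uncertainty about the information structure that Fudenberg and Kreps mention in their Section 9.4.

### 6.2. Odd Histories, Tests, and Trembles

Their other argument, that the troublesome histories are unlikely, concerns rivals who use fixed strategies. In Section 5 those histories have probability one. Their stability results are not contradicted, since the moves in the three-action cycle never settle down.

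A player who ran the statistical tests they propose would reject his model along these histories. Our results show that Bayesian optimization with a full-support prior is no substitute for such tests. Nonvanishing trembles would also break our constructions, since every question would then be answered infinitely often.

### 6.3. What Remains Open

Proposition 3.2 shows that (3.1) fails in every tree with a lure, but its claim about behavior allows a slack of order $1/t$. Propositions 5.1 and 5.2 use exact optimization in particular trees, with large losses from bets and, in $\Gamma_2$, large stakes in the side moves. We have not determined whether every lure can sustain perpetual experimentation by an exactly optimal player. Nor have we extended the characterization to other priors or to moves by Nature with known probabilities.

## APPENDIX: Proofs of Lemmas 5.2 and 5.3

*Proof of Lemma 5.2.* The idea is to postpone learning about the answers available under side move $k$ until $k$ looks nearly optimal, which will probably never happen. All probabilities are the player's own, and dates are counted from the present. Shift his payoffs into $[-R,0]$.

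Let $k'$ maximize $P_{k'-1}$. Let $\omega_1,\omega_2,\ldots$ be the rival's first-stage choices, which he observes whatever he does. Let $D_m$ be the value of $K(P_{k'-1}-P_{k-1})$ after $m$ of them. Then $D_m$ is a martingale, $D_0\ge4$, and $|D_m-D_{m-1}|\le2K/(N+m)$.

For $j\ge0$, let block $j$ consist of the $m\ge0$ with $2^jN\le N+m<2^{j+1}N$. Let $\tau$ be the first $m$ such that $D_m<2+1/(j+1)$, where $j$ is the block of $m$. Thus $1\le\tau\le\infty$.

If $\tau$ lies in block $j$, then $D$ has fallen by at least $(j+1)^{-2}$ since the end of the previous block, or since $m=0$ if $j=0$. The squared bounds on the increments in block $j$ sum to at most $8K^2/(2^jN)$. By the maximal Azuma–Hoeffding inequality, a martingale with increments bounded by $a_m$ ever falls by $z$ with probability at most $\exp(-z^2/(2\sum a_m^2))$. Therefore

$$E\big[(N+\tau)\mathbf 1_{\tau<\infty}\big]\le\sum_{j\ge0}2^{j+1}N\exp\left(-\frac{2^jN}{16K^2(j+1)^4}\right).\tag{A.1}$$

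Since $e^{-z}\le2/z^2$, the right side is $O(1/N)$. Choose $N_0$ so that it is at most $1/(2R|\Omega|)$ for $N\ge N_0$.

Let $\sigma$ be a pure policy that starts with $s$ and continues optimally, so that its value is $Q(s,n)$. Write $h_\omega$ for the information set at which the rival answers after choosing $\omega$. We construct a better policy, in three phases.

*Phase 1: dates $t\le\tau$.* The player privately draws, from his current beliefs, substitute parameters for the sets $h_\omega$ with $\ell(\omega)=k$. These are the only answering sets that side move $k$ can reach, and no other side move can reach them.

He runs $\sigma$ on a virtual history. When $\sigma$ calls for a side move other than $k$, he obeys and records what happens. When it calls for $k$ together with an action $b^i$, he plays $(b^i,k',\text{no bet})$. He then records the outcome that $\sigma$'s choice would have produced against the actual $\omega_t$, generating any answer from the substitute parameters.

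By independence of the priors, the virtual history through $\tau$ has the distribution of the history under $\sigma$. When he obeys, actual and virtual payoffs coincide. When he does not, the actual payoff exceeds the virtual one in conditional expectation by at least $D_{t-1}-\varepsilon\ge1$. He does not obey at date 1. So this phase gains at least 1 over the corresponding dates of $\sigma$.

*Phase 2: collecting answers, if $\tau<\infty$.* Let $m_\omega$ count the occurrences of $\omega$ among $\omega_1,\ldots,\omega_\tau$. For each $\omega$ in turn, he plays $(b_*^i,\ell(\omega),\text{no bet})$ until he has heard $m_\omega$ fresh answers at $h_\omega$. Given $\omega_1,\ldots,\omega_\tau$, the expected length of this phase is

$$\sum_{\omega:\,m_\omega\ge1}m_\omega\,\frac{N+\tau-1}{n_\omega+m_\omega-1}\le|\Omega|(N+\tau),$$

because $n_\omega\ge1$. By (A.1), this phase contributes at least $-1/2$ to his expected discounted payoff.

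*Phase 3: resuming $\sigma$.* He discards all answers from Phase 1 and attaches one fresh answer at $h_{\omega_t}$ to each date $t\le\tau$. He recomputes the history that $\sigma$ would have generated against $\omega_1,\ldots,\omega_\tau$ with these answers. He follows $\sigma$ from that history on, ignoring his other past observations.

Given $\theta$ and $\omega_1,\ldots,\omega_\tau$, the fresh answers are independent draws from the true answer distributions. So $\tau$ and the ensuing payoff stream have the same joint distribution as $\tau$ and the stream after $\tau$ under $\sigma$. The stream has been delayed by Phase 2, which can only raise its value, since payoffs are nonpositive.

Adding the three phases gives $U(n)\ge Q(s,n)+1-1/2$. ■

*Proof of Lemma 5.3.* Start at a date at which (5.1) holds, and let $W$ denote the total weight at that date. Put

$$\Delta_1=x_1-x_0,\qquad\Delta_2=y_0-y_1,\qquad\Delta_3=y_0-y_2.$$

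Let $m$ be the least positive integer with $m>\Delta_3+\eta(W+2m)$, and call the next $m$ dates a *stage*. Since $\Delta_3\le W$ and $\eta W\ge1$, the least integer above $\Delta_3+4\eta W$ satisfies this inequality. Hence $m\le\Delta_3+5\eta W$. The total weight $W'$ at the end of the stage satisfies

$$W'\le W+2\Delta_3+10\eta W\le4W.$$

So the tolerance in the players' choices is at most $4\eta W$ throughout the stage.

We show by induction on the date that player 2 chooses 2 throughout the stage, and player 1 chooses 0 or 1. As long as player 2 has chosen only 2, $y_0-y_1=\Delta_2>4\eta W$, so player 1 does not choose 2.

While fewer than $\Delta_3-4\eta W$ dates have elapsed, $y_0-y_2>4\eta W$ as well, so player 1 chooses 1. On those dates the lead of $x_1$ grows by one while the tolerance grows by $2\eta$, so player 2 keeps choosing 2. At most $9\eta W$ dates then remain. During them the lead of $x_1$ is at least $\Delta_3-13\eta W>4\eta W$, so player 2 still chooses 2. Thus there is no match during the stage.

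At the end of the stage, relabel by $x'_j=y_{j+1}$ and $y'_j=x_{j+1}$. This exchanges the players and rotates the moves, so it preserves the rule governing their choices. The definition of $m$ gives the first inequality of (5.1) for $(x',y',W')$. The others follow from

$$\begin{aligned}
x'_1-x'_0&\ge\Delta_2\ge W/500\ge W'/2000,\\
y'_0-y'_1&\ge\Delta_3-4\eta W\ge W/125\ge W'/500,\\
y'_0-y'_2&\ge\Delta_1+\Delta_3-13\eta W\ge W'/100.
\end{aligned}$$

For the last inequality, the bound on $W'$ shows that the difference between its two sides is at least

$$\Delta_1+0.98\Delta_3-0.01W-13.1\eta W\ge(0.0003-13.1\eta)W>0.$$

The argument can therefore be repeated forever, and the side moves never match.

In any six consecutive stages, each of the six coordinates takes the role of $x_1$ once. At the start of that stage it is at least $1/2000$ of the total weight, as every coordinate is initially. Coordinates never fall, and the total grows by a factor of at most 4 per stage. So each coordinate is always at least the fraction $4^{-6}/2000=\gamma$ of the total. ■
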